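# Trading Expansion for Internal Noise in Associative Memories of Exponential Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karbasi, Salavati, Shokrollahi, and Varshney found that bounded internal noise can improve recall in associative memories whose patterns satisfy sparse linear constraints. It remained unclear how large the improvement can be, and whether it survives when the noiseless network is given its best threshold.

We answer both questions for their sign-feedback rule, run on the whole network with one fixed update threshold, no state reversion, and constraint noise too weak to mask a weight. We measure the rule by the graph expansion that guarantees correction of a linear number of worst-case errors, whatever the weights. If the noise in the pattern neurons has amplitude $\upsilon$, the critical expansion is exactly $\max\{2/3,\,3/4-\upsilon/2\}$. Above this value, uniform noise gives exact recall in logarithmic time. Below it, there are bounded-degree networks on which no threshold and no symmetric noise law of that amplitude succeeds in polynomial time. Below $2/3$ this holds for unbounded noise too. We also show that noisy bit flipping corrects a linear number of worst-case errors in almost all $(3,6)$-regular parity-check codes of sufficiently large girth, where every noiseless threshold fails on logarithmically many.

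## I. Introduction

An associative memory has to restore a stored pattern from a corrupted query, and in the brain it has to do so with variable neurons. When the patterns obey sparse linear constraints, exponentially many can be stored, and recall can use a very simple rule [2], [3]. Each constraint neuron reports the sign of its violation. Each pattern neuron averages the reports it receives and takes a unit step if the average exceeds a threshold.

Karbasi et al. [1] added uniformly distributed noise to this rule and found that recall improved. Their analysis relies on the rule to remove about one error from a cluster of neurons. An outer algorithm repeats it and reverts every unsuccessful attempt, so that a lucky draw of the noise eventually frees the network from a stopping set. The size of the gain is estimated numerically, and the noisy and noiseless networks are compared at the same thresholds. The authors also leave open whether the outer algorithm is biologically plausible.

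The purpose of this paper is to determine how much noise can do for the simple rule alone. We ask how well the graph must expand for the rule to correct a linear number of adversarial errors, whatever the weights. We assume that all pattern neurons share a fixed threshold and that constraint noise cannot mask a weight. For pattern noise of amplitude $\upsilon$, the critical expansion is

$$
\beta^*(\upsilon)=\max\Big\{\frac23,\ \frac34-\frac{\upsilon}{2}\Big\}. \tag{1}
$$

Thus noise substitutes for expansion at a linear rate until $\upsilon=1/6$, and further noise gains nothing. The uniform law used in [1] is optimal at every amplitude (Theorems 1–3). The barrier at $2/3$ comes from a new kind of trap. It consists of two populations of erroneous neurons that sustain each other for an exponentially long time under every symmetric noise law.

Karbasi et al. close by suggesting that internal noise might also help decoders of error-correcting codes. We prove an asymptotic form of this suggestion. Theorem 1 holds for parity checks as well. In addition, on almost all regular codes of column weight three and sufficiently large girth, noise raises the guarantee of majority bit flipping from $O(\log n)$ errors to $\Omega(n)$ (Theorem 4).

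### A. Related Work

Noiseless sign-feedback recall on expanders and other sparse graphs was studied by Salavati, Kumar, and Shokrollahi [2]. Later expander memories correct many errors with different machinery. Mazumdar and Rawat use a sparse recovery algorithm [4], and Chaudhuri and Fiete implement each constraint by a small Hopfield subnetwork [5].

For parity checks, Sipser and Spielman showed that bit flipping succeeds above expansion $3/4$ [6]. The case $\upsilon=0$ of Theorem 1 is the analogue for sign feedback. Linear programming succeeds above $2/3+1/(3d)$, where $d$ is the column weight [7]. Viderman gave a linear-time decoder for expansion above $2/3-1/(6d)$, which accumulates a set of suspect positions and then decodes them as erasures [8]. Our Lemma 2 adapts the counting used in [6], [8]. We do not claim a lower expansion requirement for unrestricted decoders. What is new is that noise alone takes a memoryless threshold rule to $2/3$, with real weights and nonbinary states, and that (1) is exact for this rule.

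The closest proof technique is that of Cheng, Ouyang, Shangguan, and Shen [9] and of Zhou and Guo [10]. They flip bits with probability proportional to votes from inner decoders and bound the expected change in the number of errors. We use the same kind of drift argument. The better of their flipping guarantees requires $\beta d_0>2$, for expansion $\beta$ and inner distance $d_0$. It therefore does not cover single parity checks, for which $d_0=2$.

That uniform noise linearizes a threshold is the classical dithering effect [11]. Noisy bit flipping has been studied by simulation and through Markov chains for particular error patterns [12], [13]. We know of no earlier worst-case guarantee of linear size that separates it from noiseless flipping. Noiseless flipping corrects linearly many errors in almost all regular codes of column weight at least four [14]. Chilappagari and Vasić proved that it cannot do so at column weight three [15].

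## II. Associative Memory Model

### A. Notation and basic structure

Pattern neurons take states in $\mathcal Q=\{0,\dots,Q-1\}$, with $Q\ge2$ fixed. A *network* is a real $m\times n$ matrix $W$ with exactly $d$ nonzero entries in each column. We normalize so that every nonzero entry has absolute value at least $1$. Columns are pattern neurons, rows are constraints, and nonzero entries are the edges of a bipartite graph. The *stored patterns* are the vectors $\hat x\in\mathcal Q^n$ with $W\hat x=0$.

For a set $S$ of pattern neurons, let $\mathcal N(S)$ be the set of neighboring constraints. For an integer $s$, the network is an *$(s,\beta)$-expander* if

$$
|\mathcal N(S)|\ge\beta d|S|\qquad\text{whenever }|S|\le s .
$$

### B. Noise model

The state of the network is $x=\hat x+z\in\mathcal Q^n$. The *external error* is the initial value $z(0)$ of $z$, and it is chosen by an adversary.

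In each iteration, pattern neuron $j$ receives *internal noise* $u_j$. These variables are independent and identically distributed over neurons and iterations. The noise has *amplitude* $\upsilon$ if $|u_j|\le\upsilon$. In [1] it is uniform on $[-\upsilon,\upsilon]$.

Constraint $i$ receives noise $v_i\in[-\nu,\nu]$, independent of the pattern noise, and has threshold $\psi$. Throughout we assume

$$
\nu<\psi<1-\nu . \tag{2}
$$

This is the regime in which Lemmas 1 and 2 of [1] give zero error probability at the constraint neurons.

### C. Recall algorithm

We apply Algorithm 1 of [1] to the whole network. Given a threshold $\varphi\ge0$, an iteration has two parallel steps.

1. Constraint $i$ outputs $y_i=\operatorname{sign}((Wx)_i+v_i)$ if $|(Wx)_i+v_i|>\psi$, and $y_i=0$ otherwise.
2. Pattern neuron $j$ computes its *feedback* $g_j=\frac1d\sum_i\operatorname{sign}(W_{ij})\,y_i$. If $|g_j+u_j|>\varphi$, it replaces $x_j$ by $x_j-\operatorname{sign}(g_j+u_j)$, saturated to $\mathcal Q$.

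By (2), $y_i$ is either $0$ or $\operatorname{sign}((Wz)_i)$, and it is the latter whenever $|(Wz)_i|\ge1$. With integer weights it always equals $\operatorname{sign}((Wz)_i)$.

The *parity version* is ordinary bit flipping with noise. Here $\hat x$ is a codeword of the binary code defined by the graph, and $z$ indicates the wrong bits. The output $y_i\in\{0,1\}$ indicates a violated check, and $g_j$ is the fraction of violated checks at bit $j$. That bit flips if $g_j+u_j>\varphi$. A result applies to this version only when we say so.

## III. Pattern Retrieval Capacity

We first check that the networks under study can store exponentially many patterns.

**Lemma 1.** *Every bipartite graph with $n$ pattern neurons and $m$ constraints of degree at most $D$ has $\pm1$ weights with at least $2^n(2D+2)^{-m}$ stored patterns.*

*Proof.* At least $2^{n-m}$ binary vectors have an even number of ones at every constraint. Choose the weights independently and uniformly. A constraint that sees $2k\le D$ ones is satisfied with probability $\binom{2k}{k}4^{-k}\ge1/(D+1)$, independently of the other constraints. The expected number of stored patterns is therefore at least $2^{n-m}(D+1)^{-m}$. ∎

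A $(d,D)$-regular graph has $m=dn/D$, so the bound is exponential in $n$ once $D$ is large in terms of $d$.

We use two standard facts about random $(d,D)$-regular graphs with fixed $D>d\ge3$. For every $\beta<1-1/d$ there is an $\alpha>0$ such that the graph is a $(\lfloor\alpha n\rfloor,\beta)$-expander with probability tending to one [16, Ch. 8]. Also, its girth exceeds any given constant with probability bounded away from zero [17].

## IV. Recall Performance Analysis

Let $S\neq\emptyset$ be the support of $z$, and define $\delta_S$ by $|\mathcal N(S)|=(1-\delta_S)d|S|$. For $j\in S$, put $\gamma_j=\operatorname{sign}(z_j)g_j$. This is positive when the feedback points toward the correct state. For $j\notin S$, let $b_j$ be the fraction of its constraints that lie in $\mathcal N(S)$, so that $|g_j|\le b_j$.

The next lemma exhibits a tradeoff. Errors that share many constraints receive weak feedback, but they also leave little room to mislead correct neurons.

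**Lemma 2.** *In an $(s,1-\delta)$-expander, and also in the parity version,*

$$
\sum_{j\in S}\gamma_j\ge(1-2\delta_S)|S|. \tag{3}
$$

*If $B$ is disjoint from $S$ and $|S|+|B|\le s$, then*

$$
\sum_{j\in B}(b_j-\delta)\le(\delta-\delta_S)|S|. \tag{4}
$$

*Proof.* Suppose constraint $i\in\mathcal N(S)$ has $k_i$ neighbors in $S$. Its contribution to $d\sum_{j\in S}\gamma_j$ is

$$
c_i=y_i\sum_{j\in S}\operatorname{sign}(W_{ij}z_j).
$$

We claim that $c_i\ge2-k_i$. If $k_i=1$, then $|(Wz)_i|\ge1$ and $c_i=1$. If $k_i\ge2$ and $y_i=0$, the claim is clear. If $y_i\ne0$, at least one term $W_{ij}z_j$ has the sign of $y_i$, so $c_i\ge1-(k_i-1)$. In the parity version $c_i=k_iy_i$, and the claim again holds. Summing over $i$ gives $d\sum_{j\in S}\gamma_j\ge2|\mathcal N(S)|-d|S|$, which is (3).

For (4), rearrange

$$
(1-\delta)(|S|+|B|)\le\frac{|\mathcal N(S\cup B)|}{d}\le(1-\delta_S)|S|+\sum_{j\in B}(1-b_j). \qquad ∎
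$$

### A. Recall with uniform noise

Write $\delta=1-\beta$. The condition $\beta>\beta^*(\upsilon)$ says that $\delta<1/3$ and $4\delta<1+2\upsilon$. Equivalently, there is a number $\theta$ with

$$
\max\{1/3,\ 2\delta-2\upsilon\}<\theta<1-2\delta . \tag{5}
$$

**Theorem 1.** *Let $\upsilon\ge0$ and $\beta^*(\upsilon)<\beta<1$. Choose $\theta$ as in (5), let $\varphi=\theta+\upsilon$, and let the pattern noise be uniform on $[-\upsilon,\upsilon]$. There is a $\kappa=\kappa(\beta,\upsilon,\theta)>0$ with the following property. In every $(s,\beta)$-expander, for every stored pattern and every external error with $\|z(0)\|_1\le r:=(1-\delta/\theta)s$,*

$$
\Pr\{x(t)\ne\hat x\}\le e^{-\kappa(r-\|z(0)\|_1)/2}+\|z(0)\|_1\,e^{-\kappa t/(Q-1)} .
$$

*The same holds in the parity version, with $Q=2$.*

*Proof.* Since $\varphi>\upsilon$, a neuron with feedback $g$ can step only in the direction $-\operatorname{sign}(g)$. It does so with probability $F(|g|)$, where

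$$
F(g)=\min\Big\{1,\frac{(g-\theta)_+}{2\upsilon}\Big\}\qquad(g\ge0).
$$

For $\upsilon=0$, read this as the indicator of $g>\theta$. Extend $F$ to an odd function. In particular, $\hat x$ is a fixed point.

Condition on $x$ and $y$. Let $\Delta_j=-1$ if neuron $j$ steps toward $\hat x_j$, let $\Delta_j=1$ if it attempts any other step, and let $\Delta_j=0$ otherwise. The $\Delta_j$ are independent. Saturation never blocks a step toward $\hat x_j$, so the change in $\|z\|_1$ is at most $\sum_j\Delta_j$. Moreover,

$$
\sum_j\mathbb E\Delta_j\le-\sum_{j\in S}F(\gamma_j)+\sum_{j\notin S}F(b_j). \tag{6}
$$

Put $L_1=\max\{2\upsilon,1-\theta\}$ and $L_2=\theta+2\upsilon-\delta$. By (5), $L_2>\delta$. We claim that

$$
F(g)\ge\frac{g-\theta}{L_1}\quad(-1\le g\le1),\qquad\quad F(b)\le\frac{b-\delta}{L_2}\quad(b>\theta). \tag{7}
$$

The first inequality is immediate for $g\ge-\theta$. For $g<-\theta$ it says that $F(|g|)\le(|g|+\theta)/L_1$. If $L_1=2\upsilon$, this follows from the definition of $F$. If $L_1=1-\theta$, the right side exceeds $1$ because $\theta>1/3$. The second inequality holds because the increasing line $(b-\delta)/L_2$ is positive at $b=\theta$ and equals $1$ at $b=\theta+2\upsilon$.

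Suppose $0<\|z\|_1\le r$, and let $B=\{j\notin S:b_j>\theta\}$. Then $|S|+|B|\le s$. Otherwise (4), applied to $s-|S|$ elements of $B$, would give $(\theta-\delta)(s-|S|)<\delta|S|$, that is, $|S|>r$. Combining (3), (4), (6), and (7) now gives

$$
\sum_j\mathbb E\Delta_j\le-\Big(\frac{1-2\delta_S-\theta}{L_1}-\frac{\delta-\delta_S}{L_2}\Big)|S| .
$$

The bracket is affine in $\delta_S\in[0,\delta]$, so it is at least

$$
\kappa:=\min\Big\{\frac{1-2\delta-\theta}{L_1},\ \frac{1-\theta}{L_1}-\frac{\delta}{L_2}\Big\}\le1 .
$$

The first term is positive by (5). If $L_1=1-\theta$, the second is positive because $L_2>\delta$. If $L_1=2\upsilon$, it is positive because $L_2>L_1$ and $1-\theta>\delta$. We have thus shown that

$$
\sum_j\mathbb E\Delta_j\le-\kappa|S|,\qquad \sum_j\mathbb E\Delta_j^2\le|S|+\frac{\delta|S|}{L_2}\le2|S| . \tag{8}
$$

Let $T$ be the first time at which $\|z\|_1>r$. Since $e^w\le1+w+w^2$ for $|w|\le1$, independence and (8) give $\mathbb E\exp(\frac\kappa2\sum_j\Delta_j)\le1$. Hence $\exp(\frac\kappa2\|z(t)\|_1)$, stopped at $T$, is a supermartingale, and

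$$
\Pr\{T<\infty\}\le e^{-\kappa(r-\|z(0)\|_1)/2}.
$$

Finally, $|S|\ge\|z\|_1/(Q-1)$, so (8) gives

$$
\mathbb E\big[\|z(t)\|_1\mathbf 1_{\{T>t\}}\big]\le\Big(1-\frac{\kappa}{Q-1}\Big)^t\|z(0)\|_1 .
$$

Markov's inequality completes the proof. ∎

When $s=\Omega(n)$, the theorem corrects $\Omega(n)$ errors of arbitrary magnitude in $O(\log n)$ iterations with high probability. As $\theta\to1-2\delta$, the radius $r$ tends to $\frac{3\beta-2}{2\beta-1}s$, which is the radius of Viderman's decoder [8].

For $\upsilon<1/6$ one may take $\theta=1/2-\upsilon$, which gives the plain majority threshold $\varphi=1/2$. In this range the improvement needs no retuning at all. The theorem also covers random graphs of pattern degree four, with arbitrary weights, as soon as $\upsilon>0$.

### B. The limit for weak noise

The sloped part of (1) is matched by a small example.

**Theorem 2.** *Let $0\le\upsilon<1/6$ and $\beta<3/4-\upsilon/2$. There is a $(4,\beta)$-expander with four pattern neurons, $\pm1$ weights, and $0$ as its only stored pattern, in which the query $(1,1,1,0)$ is never corrected. This holds for every threshold and every pattern noise of amplitude $\upsilon$.*

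*Proof.* Choose a rational $\omega$ with $1/2+\upsilon<\omega<\min\{1,2(1-\beta)\}$, and a degree $d\ge5$ such that $\omega d$ is an integer. A *pair* consists of two neurons that share $\omega d$ constraints with weights $(+1,-1)$. Each neuron also has $(1-\omega)d$ constraints of its own, with weight $+1$. A pair has expansion $1-\omega/2>\beta$. The network consists of two disjoint pairs.

Suppose $\varphi\ge1/2$. In the pair with state $(1,1)$, both feedbacks equal $1-\omega$. Since $1-\omega+\upsilon<1/2$, this pair never moves.

Suppose $\varphi<1/2$. In the pair with state $(1,0)$, the feedbacks are $1$ and $-\omega$. Since $\omega-\upsilon>1/2$, both neurons move and the state becomes $(0,1)$. By symmetry, the pair alternates between these states forever. ∎

### C. The limit for arbitrary noise

Strong noise dissolves the fixed point and the oscillation above. To defeat it, we use the fact that feedback depends only on the signs of the weights. A heavily weighted neuron can therefore dictate what a constraint tells its lightly weighted neighbors.

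Suppose that a third of a neuron's constraints are controlled in this way and push it into error, while the others see no further errors. Its feedback is $-1/3$ when it is correct and $2/3-1/3=1/3$ when it is wrong. Under any symmetric noise it is then as likely to enter the wrong state as to leave it. We build a large population of such neurons and let them keep their controllers in error in return.

**Theorem 3.** *Fix $Q\ge2$ and $\beta<2/3$. There is a $c>0$ and, for every multiple $N$ of a fixed integer, a network with $\Theta(N)$ pattern neurons and the following properties.*

1. *Its degrees and its integer weights are bounded independently of $N$, and its only stored pattern is $0$.*
2. *Every set $S$ of pattern neurons satisfies $|\mathcal N(S)|\ge\beta d|S|$.*
3. *Take any $\varphi\ge0$ and any symmetric law of pattern noise, bounded or not, and start from the all-ones query. With probability at least $1-4e^{-cN}$, at least $N/6$ neurons are wrong at every time $t\le e^{cN}$.*

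The construction uses a standard disperser, whose existence is verified in Appendix A.

**Lemma 3.** *Let $0<\zeta<1$, let $\ell\ge12/\zeta$ be an integer, and let $M$ be a multiple of $\ell$. There is an $\ell$-regular bipartite graph with $M$ vertices on each side in which every set of at least $M/6$ left vertices has more than $(1-\zeta)M$ neighbors.*

*Proof of Theorem 3.* Choose an integer $K\ge3$ with $(2K-4)/(3K)\ge\beta$. Set

$$
\eta=\tfrac1{200},\quad \zeta=\tfrac{\eta}{3K},\quad \ell=\tfrac{12}{\zeta},\quad k=K\ell,\quad d=3k,\quad h=2k+\ell,\quad b=k+3\ell .
$$

Let $N$ be a multiple of $4\ell(k-\ell)$.

*The network.* There are two layers of pattern neurons: $N$ *hubs* and $hN$ *satellites*. There are three kinds of constraints.

- There are $N$ *drivers*. Join the hubs, as left vertices, to the drivers by Lemma 3 with degree $k-\ell$. Also join each satellite to $b$ drivers, cyclically, so that each driver has $bh$ satellites. A driver puts weight $Qbh$ on its hubs and $-1$ on its satellites.
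- There are $hN$ *holders*. Join the satellites, as left vertices, to the holders by Lemma 3 with degree $\ell$. Also join each holder to one hub, so that each hub has $h$ holders. A holder puts weight $Q$ on its satellites and $-1$ on its hub.
- Each satellite has $2k-4\ell$ *private* constraints, with weight $+1$ and no other neighbor.

Every pattern neuron has degree $3k$. In a stored pattern, the private constraints force the satellites to zero, and the holders then force the hubs to zero. This proves property 1.

Assign to each satellite its private constraints and to each hub its holders. These sets are disjoint and have size at least $2k-4\ell\ge\beta d$. This proves property 2.

*Mutual support.* Call a driver *active* if one of its hubs is nonzero, and a holder *active* if one of its satellites is nonzero. An active constraint outputs $+1$ whatever the other states are. Call a hub *supported* if at most $\ell$ of its holders are inactive, and a satellite *supported* if at most $\ell$ of its drivers are inactive.

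A supported hub receives at least $2k$ feedback terms equal to $-1$, so it has $g_j\le-1/3$. A supported satellite receives at least $k+2\ell$ such terms, so it has $g_j\le1/3$. If that satellite is zero, its private constraints are silent and at most $2\ell$ terms are positive, so $g_j\le-1/3$.

We also have the following property.

> $(\ast)$ Let $A$ contain at least $1/6$ of one layer. Then there is a set $\Gamma(A)$, containing at least a fraction $1-\eta$ of the other layer, whose members are supported in every state in which all of $A$ is nonzero.

If $A$ consists of hubs, less than a fraction $\zeta$ of the drivers have no neighbor in $A$. By counting edges, at most a fraction $\zeta b/\ell\le\eta$ of the satellites have more than $\ell$ such drivers. If $A$ consists of satellites, the same count for holders gives a fraction $\zeta h/\ell\le\eta$ of the hubs.

Say that a neuron gets a *down-kick* if $u_j>\varphi-1/3$ and an *up-kick* if $u_j<1/3-\varphi$. By symmetry, these events have the same probability $a$. The feedback bounds imply three rules for one iteration.

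1. A supported nonzero neuron stays nonzero unless it gets a down-kick.
2. A supported zero neuron becomes nonzero if it gets an up-kick.
3. A supported hub that gets an up-kick is nonzero afterwards, whatever its state.

If $a=0$, then almost surely all neurons remain nonzero and supported forever. Two cases remain.

*Case $a>1/4$.* We maintain the invariant that at least one layer is at least $1/6$ nonzero.

If this holds for the satellites, then by $(\ast)$ and rule 3, a fraction at least $1-\eta$ of the hubs will be nonzero upon an up-kick. Otherwise it holds for the hubs, and at least a fraction $5/6-\eta$ of the satellites are both zero and supported. Rule 2 applies to them.

In either situation, the expected fraction of the target layer that is eligible and gets an up-kick exceeds $(5/6-\eta)/4>1/6+\eta$. By Hoeffding's inequality, an iteration breaks the invariant with probability at most $e^{-2\eta^2N}$.

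*Case $0<a\le1/4$.* Symmetry and $a<1/2$ force $\varphi\ge1/3$, so the two kicks are disjoint events. Divide time into windows of $\tau=\lfloor1/(4a)\rfloor$ iterations, and put $q=a\tau\in[1/8,1/4]$. We maintain the invariant that both layers are at least $1/4$ nonzero at the start of each window.

Mark exactly a quarter of each layer, using only neurons that are nonzero at the start of the window. Let $P$ consist of the marked neurons that get no down-kick in the window. Let $P'$ consist of the unmarked neurons that get an up-kick and no down-kick.

A marked neuron lies in $P$ with probability at least $1-q$. An unmarked neuron lies in $P'$ with probability at least $\tau a(1-2a)^{\tau-1}\ge q/2$. These events are independent across neurons. So, except with probability $4e^{-2\eta^2N}$, the sets $P$ and $P'$ occupy in each layer fractions at least

$$
\frac{1-q}{4}-\eta\qquad\text{and}\qquad\frac{3q}{8}-\eta ,
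$$

respectively. Assume that they do.

Let $A_t$ be the set of neurons that are nonzero at all times $0,\dots,t$ of the window. We show by induction that $A_t$ contains at least $1/6$ of each layer for all $t\le\tau$. This is true for $t=0$. If it holds for some $t<\tau$, then $(\ast)$ shows that all but a fraction $\eta$ of each layer is supported at *all* times $0,\dots,t$. By rule 1, those among them that lie in $P$ belong to $A_{t+1}$. They form a fraction at least $3/16-2\eta>1/6$ of each layer, which completes the induction.

It follows that all but a fraction $\eta$ of each layer is supported throughout the window. By rules 1 and 2, every such neuron in $P\cup P'$ is nonzero at the end. The nonzero fraction of each layer is then at least

$$
\frac14+\frac q8-3\eta\ \ge\ \frac14+\frac1{64}-\frac3{200}\ >\ \frac14 ,
$$

which restores the invariant.

In both cases, a union bound over at most $e^{\eta^2N}$ iterations or windows proves property 3 with $c=\eta^2$. ∎

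**Corollary 1.** *Fix $Q\ge2$ and $\upsilon\ge0$.*

1. *If $\beta^*(\upsilon)<\beta<1$, then uniform noise of amplitude $\upsilon$ and a suitable threshold correct every error of weight at most a constant times $n$ in $(\Omega(n),\beta)$-expanders. This takes $O(\log n)$ iterations, with probability tending to one.*
2. *If $\beta<\beta^*(\upsilon)$, there are bounded-degree $(\Omega(n),\beta)$-expanders with $2^{\Omega(n)}$ stored patterns in which every stored pattern has a hard query with $O(\log^2n)$ errors. For every threshold and every symmetric noise law of amplitude $\upsilon$, the probability of correcting that query in polynomially many iterations tends to zero.*

*Proof.* The first part is Theorem 1. For the second, take the network of Theorem 2 if $\upsilon<1/6$, and otherwise that of Theorem 3 with $N=\Theta(\log^2n)$. Form its disjoint union with an exponential-capacity expander of the same pattern degree from Section III. This is possible because $\beta<3/4<1-1/d$. The union is an $(\Omega(n),\beta)$-expander, and its two parts evolve independently. ∎

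For $\beta>1/2$ these queries are unambiguous. Every nonempty set of at most $s$ neurons has a constraint that meets it exactly once, so distinct stored patterns differ in more than $s$ positions. The failure is caused by the dynamics.

### D. Three connections per neuron

Random graphs of pattern degree three are only guaranteed expansion just below $2/3$, so Theorem 1 does not cover them. Noise still succeeds on them when the states are binary and the weights have equal magnitude.

**Theorem 4.** *For every $D\ge3$ there are constants $p,c>0$ and $g_0$ with the following property. Consider an $(s,(2-p)/3)$-expander with pattern degree three, constraint degrees at most $D$, and girth at least $g_0$. Use either $Q=2$ with $\pm1$ weights, or the parity version. Let the pattern noise be uniform on $[-1/2,1/2]$, and let $\varphi=5/6-p$. Then for every stored pattern and every external error of weight at most $cs$,*

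$$
\Pr\{x(t)\ne\hat x\}\le s\,e^{-ct}+t\,e^{-cs}.
$$

The proof is in Appendix B. The idea is that an error set on which the rule makes little progress must consist mostly of long chains. A rare noise-driven step cuts a chain, and the two loose ends then unravel. This gains more than the rare wrong steps cost.

By Section III, the theorem applies with $s=\Omega(n)$ to almost all $(3,D)$-regular graphs of girth at least $g_0$, for each $D>3$. Now remove the noise from the parity version on any such graph of girth at least ten.

- If $\varphi\ge1/3$, errors on the $O(\log n)$ bits of a shortest cycle are never corrected, since no bit sees two violated checks [15, Lemma 5 and Sec. IV].
- If $\varphi<1/3$ and $D$ is even, a single error is never corrected. All $D$ bits of a violated check flip together, so the check stays violated.

For these $(3,6)$-regular codes, noise therefore raises the guarantee from $O(\log n)$ to $\Omega(n)$, even against the best noiseless threshold.

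## V. Discussion

Noise facilitation in the model of [1] needs neither state reversion nor a poorly chosen threshold. Uniform noise turns a hard decision into a graded response. Erroneous neurons with weak feedback can then move, while correct neurons with similar feedback move rarely enough for the total error to shrink. The worst-case value of this effect is given by (1).

The converse results have a definite scope. They concern a threshold and a noise law that are common to all pattern neurons and constant in time, and constraint noise that satisfies (2). The traps are separate components whose neurons are zero in every stored pattern, so they limit guarantees based on expansion and need not describe learned networks. The trap of Theorem 3 uses unequal weights, and we do not know the critical expansion for equal weights or for parity checks when $\upsilon>1/6$. We have not treated the boundary $\beta=\beta^*(\upsilon)$. Finally, the constants in Theorem 4 are very small, so that result is asymptotic.

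It would be interesting to know whether stronger constraint noise can pass the barrier at $2/3$. Such noise makes the firing probability of a constraint depend on the size of its violation, which is information that sign feedback discards.

## Appendix A. Proof of Lemma 3

Split the right side into $\ell$ groups of $M/\ell$ vertices. For each group independently, choose a uniformly random $\ell$-to-one map from the left side onto the group, and join each left vertex to its image. The resulting graph is simple and $\ell$-regular.

Fix a left set $A$ with $|A|\ge M/6$ and a right set $Z$ with $|Z|\ge\zeta M$. If $Z$ occupies a fraction $\zeta_i$ of group $i$, then $\sum_i\zeta_i\ge\zeta\ell$. The probability that no edge joins $A$ to $Z$ is at most

$$
\prod_i(1-\zeta_i)^{|A|}\le e^{-\zeta\ell M/6}\le e^{-2M}.
$$

There are at most $4^M$ pairs $(A,Z)$, and $4^Me^{-2M}<1$. ∎

## Appendix B. Proof of Theorem 4

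Set

$$
\tau=192(12D+1)+1,\quad \rho=3\tau,\quad K=D(3D)^{\rho},\quad p=\frac1{2K\tau},\quad g_0=4\rho+4 .
$$

The response function is now $F(g)=\operatorname{sign}(g)(|g|-1/3+p)_+$, and (6) still holds. We realize the noise by independent uniform variables $\xi_{j,t}\in[0,1]$. Neuron $j$ follows its feedback in iteration $t$ exactly when $\xi_{j,t}<F(|g_j|)$.

Let $S_t$ be the error set after $t$ iterations. Distances refer to the graph on pattern neurons in which two neurons are adjacent if they share a constraint. At most $3D|S|$ neurons lie in $S$ or are adjacent to it, and only these can move. In particular, $|S_{t+1}|\le3D|S_t|$.

For $j\in S$, write $e_j=3\gamma_j$, an integer between $-3$ and $3$. With $k_i$ as in Lemma 2, call a constraint in $\mathcal N(S)$ *regular* if $k_i=1$, or if $k_i=2$ and it is satisfied. The *defects* of $S$ are:

- the neurons of $S$ with $e_j\ge2$, of which there are $P$;
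- the neurons of $S$ with $e_j\le0$, of which there are $Z$;
- the irregular constraints in $\mathcal N(S)$, of which there are $I$;
- the members of $B=\{j\notin S:b_j\ge2/3\}$.

Let $\operatorname{def}(S)=P+Z+I+|B|$.

### A. Defects produce progress

We show that if $3|S_t|\le s$, then

$$
\mathbb E\big[|S_{t+1}|\ \big|\ S_t\big]\le|S_t|-\tfrac1{12}\operatorname{def}(S_t)+4Dp|S_t| . \tag{9}
$$

Write $S=S_t$, which we may assume is nonempty. Put $f(e)=\operatorname{sign}(e)(|e|-1)_+$ and

$$
\sigma=|\mathcal N(S)|-2|S|,\qquad U=\sum_{j\in S}f(e_j),\qquad V=\sum_{j\in B}(3b_j-1)\ge|B| .
$$

In both settings of the theorem, the contribution $c_i$ from Lemma 2 is a nonnegative integer that vanishes only if constraint $i$ is satisfied. Hence $c_i\ge3-k_i$ at every irregular constraint, and $\sum_{j\in S}(e_j-1)\ge2\sigma+I$. Also, $f(e)=e-1$ for $e\ge1$, while $f(e)\ge e$ for $e\le0$. Therefore

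$$
U\ge2\sigma+I+Z .
$$

For $B'\subseteq B$ with $|B'|\le2|S|$, the expansion of $S\cup B'$ gives

$$
|B'|\le\sum_{j\in B'}(3b_j-1)\le\sigma+p(|S|+|B'|)\le\sigma+3p|S| .
$$

Since $\sigma\le|S|$, the case $|B'|=2|S|$ is impossible. We may thus take $B'=B$, which gives $V\le\sigma+3p|S|$.

It follows that $X:=U-V+6p|S|$ satisfies $X\ge V+I+Z$. Since $U\ge P-2Z$, we also have $P\le X+V+2Z\le3X$. Hence $\operatorname{def}(S)\le4X$.

Finally, $F(e/3)$ and $f(e)/3$ differ by at most $p$, and at most $3D|S|$ neurons contribute to (6). The expected decrease in $|S|$ is therefore at least

$$
\frac{U-V}{3}-3Dp|S|=\frac X3-(3D+2)p|S| ,
$$

which proves (9).

### B. Noise produces defects

We show that

$$
\operatorname{def}(S_t)+\mathbb E\big[\operatorname{def}(S_{t+\tau})\ \big|\ S_t\big]\ge\frac{p(\tau-1)}{16}|S_t| . \tag{10}
$$

Take $t=0$ and $S=S_0$. Call $w\in S$ *clean* if no neuron within distance $\rho$ of $w$ is a defect or has an irregular constraint. At least $|S|-K\operatorname{def}(S)$ neurons are clean.

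Within distance $\rho$ of a clean $w$, every neuron of $S$ has three regular constraints and $e_j=1$. So it is the only erroneous neighbor of one constraint. Its other two constraints are satisfied, and each is shared with exactly one other erroneous neuron. Following the satisfied constraints gives a chain $w_{-\rho},\dots,w_\rho$ in $S$ with $w_0=w$. Its members are distinct by the girth assumption.

For $1\le i\le\tau-1$, let $E(w,i)$ be the event that

$$
\xi_{w,i}<p,\qquad \xi_{w,i+1}>\tfrac12,\qquad p\le\xi_{w_1,i+1}<\tfrac13,
$$

and that $\xi_{j,t}\ge p$ for all other pairs with $1\le t\le\tau$ and $j$ within distance $\rho$ of $w$. Then

$$
\Pr E(w,i)\ge p\cdot\tfrac12\cdot\big(\tfrac13-p\big)(1-pK\tau)\ge\frac p{16}.
$$

On this event, we claim that for $t\le\tau$ the set $S_t$ agrees with $S\setminus J_t$ within distance $\rho-t$ of $w$. Here $J_t=\emptyset$ for $t<i$ and $J_i=\{w\}$. For $t>i$, the set $J_t$ is an interval of the chain with

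$$
\{w_0,w_1\}\subseteq J_t\subseteq\{w_{-(t-i)},\dots,w_{t-i}\}.
$$

We argue by induction. An update depends only on the states within distance one, so it suffices to list the feedbacks near $w$ when the error set is $S\setminus J_t$.

- A neuron outside $S$ has at most one violated constraint, since it is not in $B$.
- A neuron of $S\setminus J_t$ has $e_j=2$ if it borders $J_t$ on the chain, and $e_j=1$ otherwise.
- A neuron of $J_t$ has at most one violated constraint if $|J_t|\ge2$, and two if $J_t=\{w\}$.

On $E(w,i)$, no neuron in this region with $|g_j|\le1/3$ moves, except that $w$ is corrected in iteration $i$. In iteration $i+1$, the neuron $w$ stays put and $w_1$ is corrected. The only other possible moves correct a neuron that borders $J_t$. This proves the claim.

At time $\tau$, the first chain neuron after $J_\tau$ lies within distance $\tau$ of $w$ and has $e_j=2$. It is therefore a defect of $S_\tau$. Two distinct events $E(w,i)$ and $E(w',i')$ can both occur only if $w$ and $w'$ are more than $\rho>2\tau$ apart, so they produce distinct defects. Hence

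$$
\mathbb E\operatorname{def}(S_\tau)\ge\frac{p(\tau-1)}{16}\big(|S|-K\operatorname{def}(S)\big).
$$

This implies (10), because $pK\tau=1/2$.

### C. Contraction

Let $r=s/(3(3D)^{2\tau})$ and suppose $|S_0|\le r$. Then $3|S_t|\le s$ for all $t\le2\tau$. Put $\mu_t=\mathbb E|S_t|$ and $M=\sum_{t<\tau}\mu_t$. Summing (10) over $t<\tau$ gives

$$
\sum_{t<2\tau}\mathbb E\operatorname{def}(S_t)\ge\frac{p(\tau-1)}{16}M .
$$

By (9), $\mu_{t+\tau}\le(1+4Dp)^\tau\mu_t\le2\mu_t$ for $t<\tau$, so $\sum_{t<2\tau}\mu_t\le3M$. Summing (9) over $t<2\tau$ now gives

$$
\mu_{2\tau}\le\mu_0-pM\Big(\frac{\tau-1}{192}-12D\Big)=\mu_0-pM\le(1-p)\mu_0 .
$$

The quantity $|S_{2\tau}|$ depends on at most $2\tau(3D)^{2\tau}r$ of the variables $\xi_{j,t}$. Changing one of them changes it by at most $(3D)^{2\tau}$. By McDiarmid's bounded differences inequality, $\Pr\{|S_{2\tau}|>r\}\le e^{-c_1r}$ for some $c_1=c_1(D)>0$.

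Apply this to $k$ successive windows of length $2\tau$, stopping if a window ends with more than $r$ errors. As in the proof of Theorem 1,

$$
\Pr\{S_{2\tau k}\ne\emptyset\}\le r(1-p)^k+k\,e^{-c_1r}.
$$

The error-free state is absorbing. Taking $k=\lfloor t/(2\tau)\rfloor$ and $c=c(D)$ small enough proves the theorem. ∎
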